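# A Short Proof of the Complexity Bound for Robust Markov Decision Problems with Likelihood or Entropy Uncertainty

Claude

*Autonomous unpublished manuscript*

**Keywords:** robust dynamic programming, likelihood regions, relative entropy, bisection.

## Abstract

The main result of El Ghaoui and Nilim (2002) is that the worst-case expectation over a likelihood or entropy region on $n$ states can be computed by bisection in $O(n\log(1/\epsilon))$ operations. We give one short proof for both models, using only the arithmetic-geometric mean inequality and the intermediate value theorem. Operations are counted in exact real arithmetic, with exponentials and logarithms at unit cost. After $k$ steps, the error is at most $2^{-k}$ times the range of the value function, whatever the center and radius of the region. Their Theorem 1, which exchanges a minimum and a maximum, is false for the general convex sets for which it is stated. We prove it for compact sets that are products over actions, as their models are, and determine when the exchange is valid for all costs.

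## 1 Introduction

In a robust Markov Decision Problem (MDP), each expectation in the Bellman recursion is replaced by its largest value over a set of plausible distributions. The method is practical only if this inner problem is cheap. El Ghaoui and Nilim (2002) showed that, for likelihood and entropy regions, it costs only a logarithmic factor more than an ordinary expectation.

Their proof treats the two models separately. In each case it invokes strong duality, eliminates all multipliers but one by calculus, and studies the boundary behavior of the remaining function in an appendix. The later treatments known to us also rest on duality or on the Karush-Kuhn-Tucker conditions; see (Nilim and El Ghaoui, 2005; Iyengar, 2005; Kueffner et al., 2026). Filippi et al. (2010) allow zero empirical frequencies, at the price of a case analysis. Ho et al. (2022, 2026) treat the more general situation in which the actions share an uncertainty budget, using duality and two nested bisections.

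We replace these arguments by one lemma of a few lines and one inequality. No duality theorem, derivative or asymptotic expansion is needed, and zero probabilities require no separate treatment. Two choices make this possible. First, we scale the relaxed constraint so that the width of the bisection interval is itself a bound on the error. Second, in the likelihood model we keep the likelihood constraint and relax only the total mass.

The ingredients are classical. Penalizing a constraint over an arbitrary set is the method of Everett (1963), and bisection on the penalty was studied by Fox and Landi (1970). Our two penalized problems are the Cobb-Douglas expenditure problem and the Gibbs variational principle. The resulting geometric-mean formula for the likelihood model appears in (Van Parys et al., 2021). The bisection schemes themselves are those of El Ghaoui and Nilim. Our contribution is the proof, together with its uniform error bound.

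Section 2 states the results and proves the lemma. Sections 3 and 4 apply it to the likelihood and entropy models, and section 5 assembles the algorithm. The appendices deal with the min-max exchange and the underlying game. We do not revisit the interval and ellipsoidal models, which El Ghaoui and Nilim treat as secondary.

### Notation

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $\Delta$ is the probability simplex in $\mathbf R^n$, and $v_{\max},v_{\min}$ are the extreme components of $v$. For $p\in\Delta$ and any $y\ge0$, let

$$D(p\|y):=\sum_{j:\,p(j)>0}p(j)\log\frac{p(j)}{y(j)}\in(-\infty,+\infty].$$

The arithmetic-geometric mean inequality for the numbers $y(j)/p(j)$, with weights $p(j)>0$, gives

$$\mathbf 1^Ty\ \ge\ e^{-D(p\|y)},\quad\text{with equality if $y$ is a positive multiple of $p$.}\tag{1}$$

## 2 Problem Setup

### 2.1 The robust Bellman recursion

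The MDP has $n$ states, a set $\mathcal A$ of $m$ actions, stage costs $c_t(i,a)$ and terminal cost $V_T=c_T$. The transition matrices $P=(P^a)_{a\in\mathcal A}$ range over a non-empty compact set $\mathcal P$. Let $p_i^a$ be row $i$ of $P^a$, and let $\mathcal P_i^a$ be the set of values this row takes. For a compact set $\mathcal U\subseteq\Delta$, the *inner problem* is to compute

$$\phi_{\mathcal U}(v):=\max_{p\in\mathcal U}v^Tp.$$

El Ghaoui and Nilim consider the two recursions

$$V_t(i)=\max_{P\in\mathcal P}\min_{a\in\mathcal A}\left(c_t(i,a)+V_{t+1}^Tp_i^a\right),\tag{2}$$

$$V_t(i)=\min_{a\in\mathcal A}\left(c_t(i,a)+\phi_{\mathcal P_i^a}(V_{t+1})\right).\tag{3}$$

Their Theorem 1 asserts that these agree for every convex $\mathcal P$. **In that generality the statement is false.** Take $n=m=2$, $T=1$, $c_0=0$ and $c_1=(0,1)$. Let both rows of $P^1$ be $(1-\theta,\theta)$ and both rows of $P^2$ be $(\theta,1-\theta)$, with $\theta\in[0,1]$. Then (2) gives $\max_\theta\min(\theta,1-\theta)=1/2$, while (3) gives $1$. The faulty step is the third line of their display (18), which moves a maximum inside a sum. The effect of such coupling between actions is now well understood (Wiesemann et al., 2013).

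For their main result, however, they assume that $\mathcal P$ is a product over actions. The following theorem, proved in Appendix A, covers that case.

**Theorem 1.** *Let $\mathcal P$ be non-empty and compact, not necessarily convex.*

*(a) If $\mathcal P=\prod_a\mathcal P^a$, then recursions (2) and (3) coincide.*

*(b) In general, fix $i$ and $v=V_{t+1}$. The right-hand sides of (2) and (3) agree for all costs $c_t(i,\cdot)$ if and only if a single $P\in\mathcal P$ maximizes $v^Tp_i^a$ for every $a$.*

We claim no novelty for part (a). The condition in (b) is a one-state version of the simultaneous solvability property of Grand-Clément et al. (2024).

### 2.2 Main result

Given $f\in\Delta$ and $\delta>0$, the *likelihood region* and the *entropy region* are, respectively,

$$\{p\in\Delta: D(f\|p)\le\delta\}\qquad\text{and}\qquad\{p\in\Delta: D(p\|f)\le\delta\}.\tag{4}$$

An *operation* is an exact arithmetic operation, comparison, exponential or logarithm. The next theorem is the main result of El Ghaoui and Nilim (2002, section 2.2), with an explicit error bound and without their assumption $f>0$.

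**Theorem 2.** *Let $\mathcal U$ be either region in (4), let $v\in\mathbf R^n$, and let $k\ge1$. Then $k$ bisection steps, using $O(nk)$ operations in total, produce a number $\hat\phi$ such that*

$$\phi_{\mathcal U}(v)\ \le\ \hat\phi\ \le\ \phi_{\mathcal U}(v)+2^{-k}\,(v_{\max}-f^Tv).$$

*In particular, for $0<\epsilon\le1/2$, accuracy $\epsilon(v_{\max}-v_{\min})$ costs $O(n\log(1/\epsilon))$ operations. If every $\mathcal P_i^a$ has one of the forms (4), then update (3) with $v=V_{t+1}$ costs $O(nm\log(1/\epsilon))$ operations per state at this accuracy.*

For comparison, the nominal update costs $O(nm)$ operations per state.

To begin the proof, put $w:=v_{\max}\mathbf 1-v$. This vector is non-negative and has a zero component, and

$$\phi_{\mathcal U}(v)=v_{\max}-\min_{p\in\mathcal U}w^Tp.$$

If $w^Tf=0$, the minimum is zero because $f\in\mathcal U$, and we return $v_{\max}$. From now on, assume $w^Tf>0$.

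### 2.3 A bisection lemma

Let $\Omega$ be a set of non-negative vectors, let $K:\Omega\to[0,\infty)$, and define

$$\psi:=\inf\{w^Tx: x\in\Omega,\ K(x)\le1\}.$$

We make two assumptions.

- **(A)** Some $z\in\Omega$ has $K(z)=0$ and $R:=w^Tz>0$.
- **(B)** For each $s>0$, the penalized cost $w^Tx+sK(x)$ attains its minimum $L(s)$ over $\Omega$ at a point $x_s$, and $s\mapsto K(x_s)$ is continuous.

The bisection starts from $[s_-,s_+]=[0,R]$. Each step takes the midpoint $s$, and sets $s_-=s$ if $K(x_s)>1$ and $s_+=s$ otherwise.

**Lemma 3.** *Under (A) and (B), at every step,*

$$L(s_+)-s_+\ \le\ \psi\ \le\ L(s_+)-s_-.$$

*Proof.* If $K(x)\le1$, then $L(s)\le w^Tx+s$ for every $s>0$. This gives the left inequality.

For the right one, note that $R\,K(x_R)\le L(R)\le w^Tz=R$. So $K(x_{s_+})\le1$ holds at the start, and hence throughout. If $s_-=0$, then $\psi\le w^Tx_{s_+}\le L(s_+)$. Otherwise $K(x_{s_-})>1$, so by continuity $K(x_s)=1$ for some $s\in[s_-,s_+]$. Since $K\ge0$, the function $L$ is non-decreasing, and

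$$\psi\le w^Tx_s=L(s)-s\le L(s_+)-s_-.\qquad\blacksquare$$

After $k$ steps we have $s_+-s_-=2^{-k}R$. Thus

$$\hat\phi:=v_{\max}-L(s_+)+s_+\tag{5}$$

exceeds $v_{\max}-\psi$ by an amount between $0$ and $2^{-k}R$. To prove Theorem 2, it remains to find $\Omega$, $K$ and $z$ for each model such that (A) and (B) hold, $\psi=\min_{p\in\mathcal U}w^Tp$, $R\le w^Tf$, and $L(s)$ and $K(x_s)$ cost $O(n)$ operations.

## 3 Likelihood Models

### 3.1 Model description

Fix an action, and let $F$ be its matrix of empirical frequencies, with rows $f_i\in\Delta$. The model consists of the transition matrices $P$ satisfying

$$\sum_{i,j}F(i,j)\log P(i,j)\ge\beta,\qquad\text{where }\beta<\beta_{\max}:=\sum_{i,j}F(i,j)\log F(i,j),$$

with terms of zero weight omitted. With $\delta=\beta_{\max}-\beta$, the constraint reads $\sum_iD(f_i\|p_i)\le\delta$. By (1), each term is non-negative and vanishes at $p_i=f_i$. The projection on row $i$ is therefore the likelihood region $\mathcal U$ in (4), with $f=f_i$.

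### 3.2 The penalized problem

Put $\rho:=e^{-\delta}$ and

$$\Omega:=\{x\ge0: D(f\|x)\le\delta\},\qquad K(x):=\frac{\mathbf 1^Tx-\rho}{1-\rho},\qquad z:=\rho f.$$

By (1), $K\ge0$ on $\Omega$. Since $D(f\|z)=\delta$ and $K(z)=0$, assumption (A) holds with $R=\rho\,w^Tf$.

The constraint $K(x)\le1$ means $\mathbf 1^Tx\le1$, which holds on $\mathcal U$. Conversely, given such an $x\in\Omega$, add the missing mass to a component where $w$ vanishes. This leaves $w^Tx$ unchanged and does not increase $D(f\|x)$, so it gives a point of $\mathcal U$ with the same cost. Hence $\psi=\min_{p\in\mathcal U}w^Tp$.

For $s>0$, let

$$\lambda:=\frac{s}{1-\rho},\qquad u:=w+\lambda\mathbf 1>0,\qquad G(\lambda):=\prod_ju(j)^{f(j)}.$$

The penalized cost equals $u^Tx-\rho\lambda$. Inequality (1), with $p=f$ and $y(j)=u(j)x(j)$, gives

$$u^Tx\ \ge\ G(\lambda)\,e^{-D(f\|x)}\ \ge\ \rho\,G(\lambda)\qquad\text{for all }x\in\Omega.$$

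The point

$$x_s(j):=\rho\,G(\lambda)\,\frac{f(j)}{u(j)}$$

satisfies $D(f\|x_s)=\delta$ and $u^Tx_s=\rho G(\lambda)$. It is therefore a minimizer, and $L(s)=\rho G(\lambda)-\rho\lambda$. These formulas are continuous in $s>0$ and cost $O(n)$ operations. This proves (B), and with it Theorem 2 for likelihood regions. $\blacksquare$

### 3.3 A bisection algorithm

In terms of $\lambda$, the procedure is the following.

1. Start with $[\lambda_-,\lambda_+]=[0,\ \rho\,w^Tf/(1-\rho)]$.
2. Repeat $k$ times: at the midpoint $\lambda$, set $\lambda_-=\lambda$ if $\rho G(\lambda)\sum_jf(j)/(w(j)+\lambda)>1$, and set $\lambda_+=\lambda$ otherwise.
3. Return $\hat\phi=v_{\max}+\lambda_+-\rho G(\lambda_+)$.

Under the substitution $\mu=v_{\max}+\lambda$, the test and the initial interval are, up to ties, those in equations (11) and (12) of El Ghaoui and Nilim.

### 3.4 Maximum A Posteriori models

A Dirichlet prior with parameter $\alpha\ge\mathbf 1$ leads to the constraint $g^T\log p\ge\gamma$, where $g=f+\alpha-\mathbf 1$. Put $N=\mathbf 1^Tg$ and $\gamma_{\max}=g^T\log(g/N)$. The constraint becomes $D(g/N\,\|\,p)\le(\gamma_{\max}-\gamma)/N$. For $\gamma<\gamma_{\max}$ this is a likelihood region, so Theorem 2 applies.

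## 4 Entropy Models

### 4.1 Model description

Now let $\mathcal U$ be the entropy region in (4), and take

$$\Omega:=\{p\in\Delta: p(j)=0\text{ whenever }f(j)=0\},\qquad K(p):=\frac{D(p\|f)}{\delta},\qquad z:=f.$$

The function $K$ is continuous on $\Omega$, and it is non-negative by (1). The constraint $K\le1$ defines exactly $\mathcal U$, and (A) holds with $R=w^Tf$.

### 4.2 The penalized problem

For $s>0$, let $\lambda:=s/\delta$, $y(j):=f(j)e^{-w(j)/\lambda}$ and $Z(\lambda):=\mathbf 1^Ty$. By (1), every $p\in\Omega$ satisfies

$$w^Tp+sK(p)=\lambda D(p\|y)\ \ge\ -\lambda\log Z(\lambda),$$

with equality at $x_s:=y/Z(\lambda)\in\Omega$. Thus $L(s)=-\lambda\log Z(\lambda)$. Again $K(x_s)$ and $L(s)$ are continuous in $s>0$ and cost $O(n)$ operations. This proves (B) and completes the proof of Theorem 2. $\blacksquare$

### 4.3 A bisection algorithm

1. Start with $[\lambda_-,\lambda_+]=[0,\ w^Tf/\delta]$.
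2. Repeat $k$ times: at the midpoint $\lambda$, set $\lambda_-=\lambda$ if $D(y/Z(\lambda)\,\|\,f)>\delta$, and set $\lambda_+=\lambda$ otherwise.
3. Return $\hat\phi=v_{\max}+\lambda_+\log Z(\lambda_+)+\delta\lambda_+$.

## 5 Robust Algorithm Summary

Suppose that every $\mathcal P_i^a$ has one of the forms (4), and fix $\eta>0$. Set $\hat V_T=c_T$. For $t=T-1,\dots,0$, with $v=\hat V_{t+1}$:

1. Choose the least $k\ge1$ such that $2^{-k}(v_{\max}-v_{\min})\le\eta$.
2. For each pair $(i,a)$, compute $\hat\phi(i,a)$ by $k$ bisection steps.
3. Set $\hat V_t(i)=\min_a\big(c_t(i,a)+\hat\phi(i,a)\big)$.

The right-hand side of (3) is monotone in $V_{t+1}$, and adding a constant to $V_{t+1}$ adds the same constant to it. Theorem 2 and backward induction therefore give

$$V_t\ \le\ \hat V_t\ \le\ V_t+(T-t)\,\eta\,\mathbf 1,$$

where $V_t$ solves (3). If $\mathcal P$ is a product over actions, $V_t$ also solves (2), by Theorem 1.

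## 6 Concluding remarks

The proof of Theorem 2 consists of inequality (1), Lemma 3, and a substitution for each model. The initial interval comes from evaluating the penalized cost at one point. The behavior at $s=0$, which takes up most of two appendices in the original proof, plays no role, since nothing is ever evaluated there.

Strong duality comes out as a consequence. We showed that $L(s)-s\le\psi$ for all $s>0$, and letting $k\to\infty$ in Lemma 3 gives $\psi=\sup_{s>0}(L(s)-s)$. For the likelihood and entropy regions respectively, this recovers the known formulas

$$\phi_{\mathcal U}(v)=\inf_{\mu>v_{\max}}\Big(\mu-e^{-\delta}\prod_j(\mu-v(j))^{f(j)}\Big),\qquad
\phi_{\mathcal U}(v)=\inf_{\lambda>0}\Big(\delta\lambda+\lambda\log\sum_jf(j)e^{v(j)/\lambda}\Big).$$

## A Proof of Theorem 1

Fix $i$ and $v=V_{t+1}$. Write $c(a)=c_t(i,a)$ and $\phi_a=\phi_{\mathcal P_i^a}(v)$. Every $P\in\mathcal P$ satisfies

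$$\min_a\big(c(a)+v^Tp_i^a\big)\le\min_a\big(c(a)+\phi_a\big),$$

with equality if $v^Tp_i^a=\phi_a$ for all $a$. This proves sufficiency in (b). In a product set, such a $P$ is obtained by choosing each $P^a$ separately, which proves (a).

For necessity, take $c(a)=-\phi_a$, so that the right-hand side of (3) is zero. If that of (2) is also zero, a maximizer $P$ in (2) has $v^Tp_i^a\ge\phi_a$ for every $a$. $\blacksquare$

## B The Game Solved by the Recursion

Let $\mathcal P$ be a compact product over actions. Suppose that nature selects $P\in\mathcal P$ anew at each stage, after seeing the current state. The standard verification argument, as in (Iyengar, 2005), shows that $V_0$ is the value of this game.

Indeed, if the controller plays a minimizer in (3), then $c_t(i,a)+V_{t+1}^Tp_i^a\le V_t(i)$ for every choice of nature. If nature plays the simultaneous maximizer of Appendix A, the reverse inequality holds for every action. Taking expectations and summing over $t$, the expected total cost from state $i_0$ is at most $V_0(i_0)$ in the first case and at least $V_0(i_0)$ in the second.

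El Ghaoui and Nilim (2002) write the game with a single $P$ for all stages. For that game, $V_0$ is only an upper bound. For example, take $m=1$, $n=T=2$, both rows equal to $(1-\theta,\theta)$ with $\theta\in[0,1]$, and costs $c_0=0$, $c_1=(0,1)$, $c_2=(1,0)$. Every fixed $\theta$ gives expected cost $1$, whereas $V_0=(2,2)$.
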